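\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem*{lowther}{Lowther's Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{rem}[lem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\renewcommand{\P}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\LV}{\mathcal L}
\newcommand{\1}{\mathbf 1}
\newcommand{\TPtwo}{\mathrm{TP}_2}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Price Bounds over All Local Volatility Models]{Price Bounds over All
Local Volatility Models:\\ A Total Positivity Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A local volatility model calibrated to call prices at finitely many maturities
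depends on how these prices are interpolated in time. We ask which part of the
model-independent price interval of an exotic option can be reached by varying
the interpolation. The attainable martingale transport plans turn out to be
exactly the Markov ones with totally positive transitions. For payoffs of
martingale Spence--Mirrlees type, such as variance swaps, we find the sharp
bounds. They are attained by two explicit couplings of Az\'ema--Yor type,
simultaneously for all pairs of dates. For the forward-start straddle, the
model-independent upper bound is at most $1+2\sqrt2$ times the price in
\emph{any} calibrated local volatility model, whatever the marginals. This
constant cannot be lowered to $2$.

\medskip\noindent
\textbf{Mathematics Subject Classification (2020)}\enspace
91G20, 60G44, 60J60, 15B48

\noindent\textbf{JEL Classification}\enspace C61, G13
\end{abstract}

\maketitle

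\section{Introduction}

Call prices at finitely many maturities fix the marginal laws of an asset at
these dates, but not their joint law. Beiglb\"ock, Henry-Labord\`ere and Penkner
\cite{BHP13} identified the resulting interval of prices of an exotic option
through a transport problem over martingale measures. In their numerical example
\cite[Section 4.1]{BHP13} they compare the interval for forward-start options
with the price in a local volatility model, and they find that two smiles say
little about such options.

Two smiles do not determine a local volatility model either. Dupire's formula
\cite{Du94} needs call prices at all intermediate maturities, and these have to
be supplied by interpolation. Every arbitrage-free interpolation gives a
calibrated model, and hence a point of the model-independent interval. This paper
is about the following question:
\begin{quote}
\emph{Which martingale transport plans, and which prices, are produced by local
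volatility models?}
\end{quote}

\subsection{Setting}
Fix dates $0<t_1<\dots<t_n$ and probability measures $\mu_1,\dots,\mu_n$ on $\R$
that have finite first moments and increase in the convex order. As in
\cite{BHP13}, $\M(\mu_1,\dots,\mu_n)$ is the set of laws on $\R^n$ under which
the coordinate process $S_1,\dots,S_n$ is a martingale with these marginals. For
two dates we usually write $\mu,\nu$ for the marginals and $X,Y$ for the
coordinates. We put $C_\mu(k)=\int(x-k)^+\,d\mu(x)$ and $F_\mu(k)=\mu(-\infty,k]$,
and we write $\E[W;A]$ for $\E[W\1_A]$.

A \emph{call surface} is a family $\eta=(\eta_t)_{t\ge0}$ of laws with finite
first moments, increasing in the convex order, such that
$C(t,k)=C_{\eta_t}(k)$ is continuous in $t$. For regular surfaces the local
volatility model is the diffusion $dZ_t=\sigma(t,Z_t)\,dB_t$ with
$\sigma^2=2\partial_tC/\partial_{kk}C$. Lowther extended this construction to all
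surfaces. He calls a process an \emph{almost-continuous diffusion} if it is
c\`adl\`ag, continuous in probability and strong Markov, and if two independent
copies almost surely cannot exchange their order without being equal at some time
in between. Every continuous strong Markov process qualifies.

\begin{lowther}[{\cite[Theorems 1.3 and 1.4]{Lo08}}]
For every call surface $\eta$ there is a unique law $\P_\eta$ of an
almost-continuous diffusion $(Z_t)_{t\ge0}$ that is a martingale with
$Z_t\sim\eta_t$ for all $t$. If $C_{\eta^m_t}(k)\to C_{\eta_t}(k)$ for all $t,k$,
then $\P_{\eta^m}\to\P_\eta$ in the sense of finite-dimensional distributions.
\end{lowther}

\subsection{The restricted primal problem}
We call $\P_\eta$ the \emph{local volatility model} of $\eta$, and define
\[
 \LV(\mu_1,\dots,\mu_n)=\big\{\mathrm{Law}_{\P_\eta}(Z_{t_1},\dots,Z_{t_n}):
 \eta_{t_i}=\mu_i\text{ for }i=1,\dots,n\big\}\subseteq\M(\mu_1,\dots,\mu_n).
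\]
Given a payoff $\Phi$, we want the infimum and the supremum of $\E_\Q[\Phi]$ over
$\Q\in\LV(\mu_1,\dots,\mu_n)$. As it stands, this is a nonlinear control problem
whose control is the whole call surface. Our first result removes the surface
from it.

\subsection{Main results}
A matrix is \emph{totally positive} (TP) if all its minors are non-negative. It is
$\TPtwo$ if this holds for the minors of order at most two. A probability measure
$\pi$ on $\R^2$ is TP (resp.\ $\TPtwo$) if the matrix $(\pi(A_i\times B_j))$ is,
for all partitions $A_1<\dots<A_p$ and $B_1<\dots<B_q$ of $\R$ into intervals.

\begin{thm}\label{T1}
A measure $\Q\in\M(\mu_1,\dots,\mu_n)$ belongs to $\LV(\mu_1,\dots,\mu_n)$ if and
only if $(S_i)$ is a Markov chain under $\Q$ and each pair $(S_i,S_{i+1})$ has a
totally positive law. The set $\LV(\mu_1,\dots,\mu_n)$ is non-empty and weakly
compact.
\end{thm}

In particular, both bounds are attained for continuous payoffs of linear growth.
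If the marginals have a common interval as their support, these bounds do not
change when only models with continuous paths are admitted
(Remark~\ref{continuous}).

Next we solve the restricted problem for a class of payoffs. Imagine a level that
moves upwards through the state space. It picks up the mass of $\mu$ as it passes,
and it deposits the mass of $\nu$ behind itself, from left to right. The resulting
coupling is the \emph{upward sweep}; see Definition~\ref{sweep}, and
Proposition~\ref{extremal} for a closed formula. The \emph{downward sweep} is
obtained by reflecting the state space. Let $\Q^\uparrow$ and $\Q^\downarrow$ be
the Markov chains whose steps are all upward, resp.\ all downward, sweeps.

\begin{thm}\label{T2}
Let $J$ be an interval that carries $\mu_1,\dots,\mu_n$, and let
$\Phi=\sum_{i<j}\Phi_{ij}(S_i,S_j)$ with continuous $\Phi_{ij}:J^2\to\R$. Assume
that
\begin{equation}\label{SM}
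 \Phi_{ij}(x',\cdot)-\Phi_{ij}(x,\cdot)\text{ is convex whenever }x<x',
\end{equation}
and that $|\Phi_{ij}(x,y)|\le h(x)+h(y)$ for a convex, $\mu_n$-integrable function
$h$ on $J$. Then $\Q^\uparrow,\Q^\downarrow\in\LV(\mu_1,\dots,\mu_n)$ and
\[
 \E_{\Q^\uparrow}[\Phi]\le\E_\Q[\Phi]\le\E_{\Q^\downarrow}[\Phi]
 \qquad\text{for all }\Q\in\LV(\mu_1,\dots,\mu_n).
\]
The same inequalities hold for the barrier calls $\1_{\{S_i>x\}}(S_j-k)^+$, for
all $i<j$ and $x,k\in\R$.
\end{thm}

For smooth payoffs \eqref{SM} is the martingale Spence--Mirrlees condition
$\partial_{xyy}\Phi_{ij}\ge0$. One example is the variance swap
$\sum_i\log^2(S_{i+1}/S_i)$ on $J=(0,\infty)$, provided $\log^2$ is
$\mu_n$-integrable.

The forward-start straddle $|S_2-S_1|$, which is the running example of
\cite{BHP13}, does not satisfy \eqref{SM}. For this payoff, local volatility
models are confined to the top of the model-independent interval.

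\begin{thm}\label{T3}
For every $\pi\in\LV(\mu,\nu)$, and more generally for every $\TPtwo$ measure
$\pi\in\M(\mu,\nu)$,
\begin{equation}\label{main}
 \sup_{\Q\in\M(\mu,\nu)}\E_\Q|S_2-S_1|\ \le\ (1+2\sqrt2)\,\E_\pi|S_2-S_1| .
\end{equation}
If $\mu,\nu$ are concentrated on $(0,\infty)$, the same holds for the payoff
$|S_2/S_1-1|$. With the constant $2$ in place of $1+2\sqrt2$, inequality
\eqref{main} fails for some $\mu,\nu$ and $\pi\in\LV(\mu,\nu)$.
\end{thm}

Thus a trader who knows that prices follow \emph{some} local volatility model can
read off the value of the straddle from two smiles, up to a universal factor.
Without this knowledge no such factor exists (Section~\ref{gauss}). The proof
builds a semi-static superhedge from the option prices of the given model.
Proposition~\ref{crossing} complements Theorem~\ref{T3} with an explicit lower
bound in terms of the marginals. We determine neither the best constant in
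\eqref{main} nor the exact local volatility bounds for the straddle.

\subsection{Comparison with previous results}
Total positivity of the transition kernels of one-dimensional diffusions goes back
to Karlin and McGregor \cite{KM59}. Lowther \cite[Lemma 3.2]{Lo09} proved an
inequality of order two for almost-continuous diffusions. In the converse
direction, Frydman and Singer \cite{FS79} showed that the non-singular TP
stochastic matrices are the transition matrices of inhomogeneous birth-and-death
chains on a fixed finite state space. Theorem~\ref{T1} is a martingale counterpart
for arbitrary marginals. The link is that Whitney's elimination step \cite{Wh52},
applied to a martingale kernel, is a step of the Chacon--Walsh embedding
\cite{CW76}.

Over all of $\M(\mu,\nu)$, payoffs of type \eqref{SM} are optimised by the curtain
couplings of Beiglb\"ock and Juillet \cite{BJ16}; see also Henry-Labord\`ere and
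Touzi \cite{HT16}, who mention the local volatility model of one particular
interpolation as an example of a calibrated martingale. The multi-period
optimisers of Nutz, Stebegg and Tan \cite{NST20} work simultaneously for payoffs
that link the \emph{first} date to a later one. In Theorem~\ref{T2} all pairs of
dates are allowed. The sweep itself is not new. It is Hobson's extension
\cite{Ho98} of the Az\'ema--Yor embedding \cite{AY79} to a non-trivial starting
law, which maximises the running maximum and which Lowther
\cite[Lemma 3.3]{Lo08} used to construct almost-continuous diffusions. We give an
independent construction. To our knowledge, its extremality for two-date payoffs
among local volatility models has not been observed before.

The model-independent bounds for the straddle are studied by Hobson and Neuberger
\cite{HN12} and Hobson and Klimmek \cite{HK15}, and numerically in \cite{BJLR17}.
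It is shown in \cite{HN12} that for lognormal marginals the upper bound exceeds
the Black--Scholes price by at most about a third. Theorem~\ref{T3} gives a
comparison of this kind, with a larger constant, for all marginals and all local
volatility models. Beiglb\"ock, Friz and Sturm \cite{BFS11} ask whether local
volatility is extremal among models with the \emph{same} call surface. Here the
surface is what varies.

\section{Total Positivity}\label{sec:TP}

We first collect some facts of a classical nature; see \cite{Ka68,FJ11}. Products
of TP matrices are TP by the Cauchy--Binet formula. Call a non-negative matrix a
\emph{staircase} if $a_{ij}a_{i'j'}>0$ and $i<i'$ imply $j\le j'$. Every minor of a
staircase is the product of its diagonal entries, so staircases are TP.

The TP and $\TPtwo$ properties of measures pass to images under non-decreasing
step functions of the two coordinates. They also pass to weak limits. Indeed, the
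matrices converge if the cut points of the partitions are not atoms of the
limiting marginals, and other partitions are reached by moving the cut points
slightly.

Let $\pi$ be TP, or $\TPtwo$ with $r=2$. Let $A_1<\dots<A_r$ be intervals, and let
$g_1,\dots,g_r$ be integrable for the second marginal. Then
\begin{equation}\label{comp}
 \det\big(g_j(y_l)\big)\ge0\ \text{ for all }y_1<\dots<y_r
 \quad\Longrightarrow\quad
 \det\big(\E_\pi[g_j(Y);X\in A_i]\big)\ge0 .
\end{equation}
To see this, put $\rho_i=\pi(A_i\times\cdot)$. The determinant on the right is the
integral of the one on the left over $\{y_1<\dots<y_r\}$, against the measure
$\sum_\sigma\sgn(\sigma)\,\rho_{\sigma(1)}\otimes\dots\otimes\rho_{\sigma(r)}$.
This measure is non-negative on all boxes in that set, hence on the whole set.

We shall often discretise as follows. Let $\mathcal P_m$ be the partition of $\R$
into $(-\infty,-m]$, $(m,\infty)$ and the dyadic intervals $(a,a+2^{-m}]$ between
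them. For an integrable $X\sim\mu$, let $X^m$ be the conditional expectation of
$X$ given the cell of $\mathcal P_m$ that contains $X$. Then $X^m$ is a
non-decreasing step function of $X$, and $X^m\to X$ a.s.\ and in $L^1$. Its law
$\mu^m$ depends only on $\mu$, and $C_{\mu^m}\uparrow C_\mu$. If $(X,Y)$ is a
martingale, so is $(X^m,Y)$.

\begin{lem}\label{shape}
Let $\pi\in\M(\mu,\nu)$ be TP.
\begin{enumerate}
\item If $\psi$ is $L$-Lipschitz, then $\E_\pi[\psi(Y)|X]=\tilde\psi(X)$ with
$\tilde\psi$ $L$-Lipschitz. If $\psi$ is also convex, $\tilde\psi$ can be chosen
convex as well.
\item If $f$ is bounded and non-decreasing, then $\E_\pi[f(X)|Y]=\tilde f(Y)$ with
$\tilde f$ bounded and non-decreasing.
\end{enumerate}
\end{lem}
\begin{proof}
For the cells $A$ of $\mathcal P_m$ with $\mu(A)>0$, consider the points
$(\E[X|X\in A],\E[\psi(Y)|X\in A])$. Apply \eqref{comp} to the pairs of functions
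$(1,Ly\pm\psi)$ and use the martingale property. This shows that the points lie on
the graph of an $L$-Lipschitz function $\psi_m$. For convex $\psi$, the triple
$(1,y,\psi)$ shows that $\psi_m$ can be taken convex too. By martingale
convergence $\psi_m(X^m)\to\E[\psi(Y)|X]$ a.s., and the Arzel\`a--Ascoli theorem
gives (1). For (2), exchange the roles of $X$ and $Y$, apply \eqref{comp} to
$(1,f)$, and use martingale convergence again.
\end{proof}

We now combine total positivity with the marginal constraints. Let
$\bar y=\sup\supp\nu$. For $k<\bar y$ define
\[
 T_k(z)=\int_{(k,\infty)}(y-z)\,d\nu(y),\qquad
 \alpha(k)=\max\{z:T_k(z)\ge C_\mu(z)\}.
\]
Thus $T_k$ is a tangent to $C_\nu$ at $k$, and $\alpha(k)\in[k,\infty)$ is the
last point at which it meets $C_\mu$. The function $\alpha$ is non-decreasing,
because $T_{k'}\ge T_k$ on $[k',\infty)$ when $k<k'$. Under every
$\pi\in\M(\mu,\nu)$ we have $C_\mu(z)=\E_\pi[Y-z;X>z]$, and therefore
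\begin{equation}\label{identity}
 T_k(z)-C_\mu(z)=\E_\pi[Y-z;\,X\le z,\,Y>k]+\E_\pi[z-Y;\,X>z,\,Y\le k].
\end{equation}

\begin{lem}\label{bary}
If $\pi\in\M(\mu,\nu)$ is $\TPtwo$, then for all $k<\bar y$ and $x\le\alpha(k)$,
\[
 \E_\pi[Y-\alpha(k);\,X\le x,\,Y>k]\le0 .
\]
\end{lem}
\begin{proof}
Write $\alpha=\alpha(k)$. Let $e,e'$ be the expectations of $Y-\alpha$ on the
events $\{X\le x,Y>k\}$ and $\{x<X\le\alpha,Y>k\}$, and let $p,p'$ be the
probabilities of these events. At $z=\alpha$ the left side of \eqref{identity}
vanishes and the last term is non-negative. Hence $e+e'\le0$. Applying
\eqref{comp} to $\1_{\{y>k\}}$ and $(y-\alpha)\1_{\{y>k\}}$ gives $pe'\ge ep'$. If
$e>0$, then $p>0$ and so $e'\ge0$, which is a contradiction.
\end{proof}

The sweep is the coupling for which nothing is lost in this argument.

\begin{defn}\label{sweep}
A TP measure $\pi\in\M(\mu,\nu)$ is an \emph{upward sweep} if, for Lebesgue-a.e.\
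$k<\bar y$,
\begin{align}
 &\pi(X>\alpha(k),\,Y\le k)=0,\label{S1}\\
 &\E_\pi[Y-\alpha(k);\,X\le x,\,Y>k]=0\quad\text{for all }x\le\alpha(k).\label{S2}
\end{align}
\end{defn}

\begin{prop}\label{exist}
If $\mu$ precedes $\nu$ in the convex order, an upward sweep exists.
\end{prop}
\begin{proof}
Assume first that $\mu$ has finitely many atoms $x_1<\dots<x_p$. Put
$F_i=F_\mu(x_i)$ and $F_0=0$. Let $y(\cdot)$ be the quantile function of $\nu$,
and let $\tau(u,z)=\int_u^1(y(v)-z)\,dv$. Since
$\tau(0,z)\le C_\mu(z)\le C_\nu(z)=\max_u\tau(u,z)$, there is a smallest
$u_i\in[0,1]$ with $\tau(u_i,x_i)=C_\mu(x_i)$. We have $u_1=0$, and minimality
implies $y(\cdot)<x_i$ on $(0,u_i)$. The convex order gives
$\tau(F_i,x_{i+1})\ge C_\mu(x_{i+1})$, so $u_{i+1}\le F_i$. Moreover,
\begin{equation}\label{shift}
 \tau(u,x_{i+1})-C_\mu(x_{i+1})=\tau(u,x_i)-C_\mu(x_i)-(x_{i+1}-x_i)(F_i-u),
\end{equation}
and this is negative for $u\le u_i$ because $u_i\le F_{i-1}<F_i$. With
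$u_{p+1}=1$ we thus have $u_i<u_{i+1}\le F_i$ for all $i$. Taking $u=u_{i+1}$ in
\eqref{shift} gives
\begin{equation}\label{mean}
 \int_{u_i}^{u_{i+1}}y(v)\,dv+(F_i-u_{i+1})\,x_{i+1}=(F_i-u_i)\,x_i .
\end{equation}
For $i=p$ this holds without the second term, by the definition of $u_p$.

Start a particle at $X\sim\mu$ and perform stages $i=1,\dots,p$. If the particle
is active and at $x_i$ at stage $i$, it moves on to $x_{i+1}$ with probability
$s_i=(F_i-u_{i+1})/(F_i-u_i)$. Otherwise it is sent to $Y=y(V)$, with $V$ uniform
on $(u_i,u_{i+1})$, and becomes inactive. By induction, the particle takes part in
stage $i$ with probability $F_i-u_i$. Hence $V$ is uniform on $(0,1)$ and
$Y\sim\nu$. By \eqref{mean}, $(X,Y)$ is a martingale.

A particle starting at $x_i$ is stopped at stage $l\ge i$ with probability
$s_i\cdots s_{l-1}(1-s_l)$. These probabilities form the matrix
$E_1\cdots E_{p-1}\,\mathrm{diag}(1-s_l)$, where the staircase $E_i$ is the
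identity with an extra entry $s_i$ at position $(i,i+1)$. The transition from the
stopping stage to the cells of any partition is a staircase as well. So the law of
$(X,Y)$ is TP.

Fix $k<\bar y$, and let $u=F_\nu(k)\in[u_l,u_{l+1})$. Then $\{Y>k\}=\{V>u\}$.
Particles that start to the right of $x_l$ have $Y>k$. A particle that starts at
$x_i\le x_l$ and has $Y>k$ takes part in stage $l$. Thus the law of $Y$ given
$\{X=x_i,Y>k\}$ is the same for all $i\le l$ for which it is defined. Call its
mean $z$. The law of the position reached at stage $l$ has mean $x_l$, and $z$ is
its mean after a lower part has been removed. Since $y(\cdot)<x_{l+1}$ on
$(u,u_{l+1})$, we get $x_l\le z<x_{l+1}$, where $x_{p+1}=\infty$. So \eqref{S1} and
\eqref{S2} hold with $z$ in place of $\alpha(k)$. By \eqref{identity}, the concave
function $T_k-C_\mu$ vanishes at $z$. Its right derivative there is $u-F_l<0$.
Hence $z=\alpha(k)$.

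For general $\mu$, let $\pi^m$ be the coupling just constructed for $(\mu^m,\nu)$,
and let $\alpha_m$ be the corresponding function. As $C_{\mu^m}\uparrow C_\mu$, we
have $\alpha_m\downarrow\alpha$. The marginals are uniformly integrable, so a
subsequence of $(\pi^m)$ converges to a TP measure $\pi\in\M(\mu,\nu)$. Suppose
that $k<\bar y$ is not an atom of $\nu$ and $x$ is not an atom of $\mu$. If
$x>\alpha(k)$, then $\pi^m(X>x,Y\le k)=0$ for large $m$. Passing to the limit and
letting $x\downarrow\alpha(k)$ yields \eqref{S1}. If $x\le\alpha(k)\le\alpha_m(k)$,
then \eqref{S2} passes to the limit. It extends to all $x<\alpha(k)$ by
right-continuity, and to $x=\alpha(k)$ by \eqref{identity} and \eqref{S1}.
\end{proof}

\section{Proof of Theorem \ref{T1}}

We decompose finitely supported couplings into elementary moves and then pass to
the limit with Lowther's Theorem. Let $z$ be an atom of a finitely supported law,
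and let $l<z<r$ be such that $(l,r)$ contains no other atom. The \emph{split} of
$z$ into $l$ and $r$ is the martingale kernel that sends $z$ to $\{l,r\}$ and fixes
all other atoms. A \emph{chain} is a finite sequence of successive splits. Its
\emph{coupling} is the joint law of the initial and the final position.

We use the following result of Whitney \cite{Wh52}; see also
\cite[Theorem 2.2.1]{FJ11}. \emph{Suppose that the first column of a TP matrix is
positive in rows $j-1$ and $j$ and vanishes below row $j$. Subtract from row $j$
the multiple of row $j-1$ that makes its first entry zero. Then the resulting
matrix is TP.}

\begin{lem}\label{factor}
A finitely supported martingale coupling is TP if and only if it is the coupling
of a chain.
\end{lem}
\begin{proof}
The transition matrix of a split is a staircase, so couplings of chains are TP.

Conversely, let $K_1,\dots,K_p$ be probability vectors on $y_1<\dots<y_q$ that
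form the rows of a TP matrix, and let $x_1,\dots,x_p$ be their means. By
\eqref{comp} the rows increase in the stochastic order. Rows with equal means
therefore coincide. We always delete repeated rows, so that $x_1<\dots<x_p$. We
show by induction on $q$ that the kernel $x_i\mapsto K_i$ is realised by a chain
that stays in $[y_1,y_q]$. This is clear for $q=1$. We may assume that the first
column is non-zero. Its positive entries are then those in rows $1,\dots,j$, for
some $j$.

Suppose that $j\ge2$, and put $w=K_j(y_1)/K_{j-1}(y_1)$. By Whitney's theorem,
replacing $K_j$ by $K_j-wK_{j-1}$ leaves the matrix TP. In particular this row is
non-negative, and it is non-zero because $K_j\ne K_{j-1}$. So $0<w<1$ and
$K_j=wK_{j-1}+(1-w)K'$ for a probability vector $K'$. Its mean $x'$ exceeds $x_j$.
If $j<p$, then $x'\le x_{j+1}$, because the new matrix is TP. Hence the original
kernel is the split of $x_j$ into $x_{j-1}$ and $x'$, followed by the kernel in
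which $K'$ replaces $K_j$. The new kernel has one positive entry fewer in its
first column. Repeating this step, we reach $j=1$.

Now $K_1=w\delta_{y_1}+(1-w)K'$ with $w>0$ and $K'(y_1)=0$. If $w=1$, we discard
the first row. If $w<1$, the rows $K',K_2,\dots,K_p$ form a TP matrix, as one sees
by deleting the first column. So the mean $x'$ of $K'$ satisfies $x_1<x'\le x_2$
(with $x_2=\infty$ if $p=1$), and we split $x_1$ into $y_1$ and $x'$. In both
cases the remaining rows live on $y_2,\dots,y_q$. The induction hypothesis
provides a chain in $[y_2,y_q]$, which does not interfere with the atom at $y_1$.
\end{proof}

A chain can be \emph{run in continuous time}. Assign consecutive time intervals of
positive length to its splits. During the interval of a split, let a particle at
$z$ jump to $l$ or $r$ at a uniformly distributed time. Keep the process constant
outside these intervals. The result is a c\`adl\`ag martingale that is continuous
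in probability. Its marginals are affine in time on each interval. It is a
finite-state Markov process whose transition probabilities are right-continuous in
time, so it is strong Markov. Two independent copies a.s.\ never jump
simultaneously, and no jump passes over a state that the other copy can occupy.
The process is therefore an almost-continuous diffusion, and hence it is the local
volatility model of its own call surface.

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{Necessity.} Let $\eta$ be a call surface. The process $Z$ is Markov under
$\P_\eta$. Let $\hat\eta^m_t$ give mass $1/m$ to the average of the quantile
function of $\eta_t$ over each interval $(\frac{j-1}m,\frac jm)$. This
quantisation, taken from \cite{Ba12}, interpolates integrated quantile functions
linearly and so preserves the convex order. Its call prices converge to those of
$\eta_t$.

Fix increasing finite time grids that contain $0,t_1,\dots,t_n$ and whose union is
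dense in $[0,\infty)$. Let $s<s'$ be consecutive points of the $m$-th grid. By
Proposition~\ref{exist} and Lemma~\ref{factor} there is a chain from
$\hat\eta^m_s$ to $\hat\eta^m_{s'}$. Choose it as a function of these two laws,
and run it on $[s,s']$. This defines a local volatility model. Its call prices
increase in time and converge to those of $\eta$ at all grid times. As $\eta$ is
continuous in time, they converge at all times. By Lowther's Theorem, the law of
$(Z_{t_i},Z_{t_{i+1}})$ under $\P_\eta$ is a weak limit of couplings of chains, so
it is TP. The construction also shows that
\begin{equation}\label{local}
 \text{the law of $(Z_{t_i},Z_{t_{i+1}})$ under $\P_\eta$ depends only on }
 (\eta_t)_{t_i\le t\le t_{i+1}} .
\end{equation}

\emph{Sufficiency.} Let $(X,Y)$ have a TP law $\pi\in\M(\mu_i,\mu_{i+1})$, and put
$\hat X^m=\E[Y^m|X^m]$. By \eqref{comp}, $\hat X^m$ is a non-decreasing step
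function of $X$. So $(\hat X^m,Y^m)$ is a finitely supported martingale with a TP
law. It converges to $(X,Y)$ in $L^1$, since $\E|\hat X^m-X^m|\le\E|Y^m-Y|$. By
Lemma~\ref{factor} its law is the coupling of a chain. Let $h(x)=\sqrt{1+x^2}$.
Every split increases the expectation of $h$, so we can run the chain on
$[t_i,t_{i+1}]$ in such a way that $t\mapsto\E[h(Z_t)]$ is affine there.

Let $C^m(t,k)$ be the resulting call prices. For $s<t$ the function
$C^m(t,\cdot)-C^m(s,\cdot)$ is non-negative and $1$-Lipschitz, and
\[
 \int\big(C^m(t,k)-C^m(s,k)\big)h''(k)\,dk=\E[h(Z_t)]-\E[h(Z_s)]\le c\,(t-s),
\]
where $c$ does not depend on $m$. Since $h''$ is positive and continuous, the
functions $C^m$ are equicontinuous on compact sets. A subsequence therefore
converges pointwise. The limit is continuous and increasing in $t$, and convex in
$k$. It equals $C_{\mu_i}$ up to time $t_i$ and $C_{\mu_{i+1}}$ from time
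$t_{i+1}$ on. So it defines a call surface. By Lowther's Theorem,
$(Z_{t_i},Z_{t_{i+1}})\sim\pi$ in the corresponding model.

Given a Markov chain $\Q$ with TP steps, concatenate the surfaces obtained for its
$n-1$ steps. By \eqref{local} and the Markov property, the resulting model has law
$\Q$ at the dates $t_1,\dots,t_n$.

\emph{Compactness.} The TP elements of $\M(\mu_i,\mu_{i+1})$ form a closed subset
of a compact set \cite[Proposition 2.4]{BHP13}, and this subset is non-empty by
Proposition~\ref{exist}. It remains to show that the Markov chain depends
continuously on its TP steps. We follow Kellerer \cite{Ke72}. Let
$\pi_i^m\to\pi_i$, with transition kernels $K_i^m$ and $K_i$, and let $g$ be
bounded and Lipschitz. The functions $K_i^mg$ converge to $K_ig$ weakly in
$L^2(\mu_i)$. By Lemma~\ref{shape} they have uniformly bounded, uniformly
Lipschitz versions, so they converge in $L^1(\mu_i)$. Each $K_i^m$ is a
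contraction from $L^1(\mu_{i+1})$ to $L^1(\mu_i)$. Backward induction now shows
that $\E[g_1(S_1)\cdots g_n(S_n)]$ converges for all bounded Lipschitz functions
$g_1,\dots,g_n$.
\end{proof}

\begin{rem}\label{continuous}
Suppose that all $\mu_i$ have the same interval as their support. By \eqref{local}
we may take $\eta$ constant before $t_1$ and after $t_n$. Let $\bar\eta$ be the
piecewise linear interpolation of $\mu_1,\dots,\mu_n$, extended in the same way.
The marginals of $(1-\varepsilon)\eta+\varepsilon\bar\eta$ have connected
supports, so its model has continuous paths \cite[Lemma 1.4]{Lo09}. Letting
$\varepsilon\to0$, we see that the laws arising from continuous strong Markov
martingales are dense in $\LV(\mu_1,\dots,\mu_n)$.
\end{rem}

\section{Proof of Theorem \ref{T2}}

We begin with two dates. For $\pi\in\M(\mu,\nu)$ put
$R_\pi(x,k)=\E_\pi[(Y-k)^+;X\le x]$. This function determines $\pi$.

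\begin{prop}\label{extremal}
Let $\pi^\uparrow$ be an upward sweep, and write $R^\uparrow=R_{\pi^\uparrow}$.
Then $R_\pi\le R^\uparrow$ for every $\TPtwo$ measure $\pi\in\M(\mu,\nu)$. In
particular, the upward sweep is unique. If $\mu(-\infty,x)>0$ and $x<\bar y$, then
$\beta=\inf\{k:\alpha(k)\ge x\}$ is finite and
\[
 R^\uparrow(x,k)=
 \begin{cases}
 \displaystyle\int(k-y)^+\,d\nu(y)+\int_{(-\infty,x]}(s-k)\,d\mu(s),& k\le\beta,\\[3ex]
 \displaystyle R^\uparrow(x,\beta)\,
   \exp\Big(-\int_\beta^k\frac{dy}{\alpha(y)-y}\Big),&\beta<k<\bar y,
 \end{cases}
\]
with the conventions $1/0=\infty$ and $e^{-\infty}=0$.
\end{prop}
\begin{proof}
Fix $x$, and let $d(k)=R^\uparrow(x,k)-R_\pi(x,k)$. By the martingale property,
\begin{equation}\label{parity}
 R_\pi(x,k)=\E_\pi[(k-Y)^+;X\le x]+\int_{(-\infty,x]}(s-k)\,d\mu(s).
\end{equation}
So $d$ is a Lipschitz function that tends to $0$ at $-\infty$. It vanishes for
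$k\ge\bar y$. For a.e.\ $k<\bar y$ we argue as follows.

If $\alpha(k)<x$, then by \eqref{S1} the first term in \eqref{parity} equals
$\int(k-y)^+d\nu$ for $\pi^\uparrow$. This is the largest possible value, so
$d(k)\ge0$.

If $\alpha(k)\ge x$, we use $\partial_kR_\pi(x,k)=-\pi(X\le x,Y>k)$.
Lemma~\ref{bary} then reads
\begin{equation}\label{ode}
 R_\pi(x,k)\le-(\alpha(k)-k)\,\partial_kR_\pi(x,k),
\end{equation}
and \eqref{S2} says that equality holds for $\pi^\uparrow$. Hence
$(\alpha(k)-k)\,d'(k)\ge-d(k)$.

It follows that $d'>0$ a.e.\ on the open set $\{d<0\}$. On each component of this
set, $d$ would therefore increase from the limit $0$ at the left end. This is
impossible, so $d\ge0$.

Now let $x$ be as in the last statement. If $\alpha(k)\ge x$ for all $k$, then
$T_k(x)\ge C_\mu(x)$ for all $k\le x$. Letting $k\to-\infty$ gives
$\mu(-\infty,x)=0$. So $\beta$ is finite, and $\beta\le x$. The formula for
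$k\le\beta$ follows from the first case above. For $k>\beta$, integrate the
equality in \eqref{ode} up to the first zero of $R^\uparrow(x,\cdot)$. Beyond a
zero both sides of the formula vanish: either $R^\uparrow(x,\beta)=0$, or the
integral has diverged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By Theorem~\ref{T1}, $\Q^\uparrow$ and $\Q^\downarrow$ belong to
$\LV(\mu_1,\dots,\mu_n)$. Let $f$ be bounded and non-decreasing, and let $\psi$ be
convex and Lipschitz. We claim that, for $i<j$ and $\Q\in\LV(\mu_1,\dots,\mu_n)$,
\begin{equation}\label{product}
 \E_{\Q^\uparrow}[f(S_i)\psi(S_j)]\le\E_\Q[f(S_i)\psi(S_j)].
\end{equation}

Consider first a single step. Up to a constant, $f$ is a mixture of indicators of
upper half-lines. Up to an affine function, $\psi$ is a mixture of calls. The
terms coming from the constant and the affine function have the same expectation
under all martingale couplings. Since
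$\E_\pi[(Y-k)^+;X>x]=C_\nu(k)-R_\pi(x,k)$, the claim follows from
Proposition~\ref{extremal}. Closed half-lines are handled by a monotone limit.

In general, replace the steps $\pi_1,\dots,\pi_{n-1}$ of $\Q$ by upward sweeps,
one at a time. All intermediate measures are Markov chains with TP steps. Only the
steps $\pi_l$ with $i\le l<j$ affect the expectation. For such $l$, the Markov
property gives
\[
 \E[f(S_i)\psi(S_j)]=\E_{\pi_l}[\tilde f(X)\tilde\psi(Y)],
\]
where $\tilde f(S_l)=\E[f(S_i)|S_l]$ and
$\tilde\psi(S_{l+1})=\E[\psi(S_j)|S_{l+1}]$. Neither function depends on $\pi_l$.
By repeated use of Lemma~\ref{shape}, $\tilde f$ is bounded and non-decreasing,
and $\tilde\psi$ is convex and Lipschitz. So the replacement does not increase the
expectation. This proves \eqref{product}, and with it the lower bound for barrier
calls.

For $f=\1_{(a,\infty)}$, inequality \eqref{product} extends by monotone
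convergence to all continuous convex $\mu_j$-integrable functions $\psi$ on $J$.
Let $\xi_1<\dots<\xi_p$ be the values of $S_i^m$. For suitable cut points $a_l$,
\[
 \Phi_{ij}(S_i^m,S_j)=\Phi_{ij}(\xi_1,S_j)+\sum_{l<p}\1_{\{S_i>a_l\}}
 \big(\Phi_{ij}(\xi_{l+1},S_j)-\Phi_{ij}(\xi_l,S_j)\big)\quad\text{a.s.}
\]
By \eqref{SM}, $\Q^\uparrow$ minimises the expectation of this payoff. Jensen's
inequality gives $h(S_i^m)\le\E[h(S_i)|S_i^m]$, so these payoffs are uniformly
integrable. Letting $m\to\infty$ and summing over $i<j$ proves the lower bound.

Reflecting both coordinates preserves total positivity. The map
$\Phi_{ij}(x,y)\mapsto-\Phi_{ij}(-x,-y)$ preserves condition \eqref{SM}, and also
the class of products in \eqref{product}. This gives the upper bounds.
\end{proof}

The bounds of Theorem~\ref{T2} can be strictly tighter than the model-independent
ones. Let $\mu=\frac12(\delta_{-1}+\delta_1)$, let $\nu$ be uniform on $[-4,4]$,
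and take $\Phi=\1_{\{X>0\}}Y^+$. The upward sweep sends $1$ to the uniform law on
$[-2,4]$, and the downward sweep sends $-1$ to the uniform law on $[-4,2]$. So the
local volatility bounds are $2/3$ and $5/6$. The curtain couplings send $1$ to the
uniform law on $[-1,3]$, resp.\ $-1$ to the uniform law on $[-3,1]$. They give the
prices $9/16$ and $15/16$.

\section{Further analysis in the two-period case: the straddle}

In this section we prove Theorem~\ref{T3}. We then derive an explicit lower bound
and evaluate it for Gaussian marginals.

\subsection{A superhedge built from the model}
Let $\pi\in\M(\mu,\nu)$ be $\TPtwo$, and assume for now that $\mu$ has finite
support. For an atom $x$ of $\mu$ put
\[
 c(x,k)=\E_\pi[(Y-k)^+|X=x]-(x-k)^+,\qquad c(x)=c(x,x).
\]
Thus $c(x,k)$ is the conditional price of the call with strike $k$ if $k\ge x$,
and of the put if $k\le x$. We have $c(x,k)\le c(x)$ and
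$\E_\pi|Y-X|=2\int c(x)\,d\mu(x)$.

Total positivity enters only through the following estimate. For atoms $x,k,k'$
with $x\le k<k'$ or $k'<k\le x$,
\begin{equation}\label{decay}
 c(x,k')\le c(x,k)\,\frac{c(k')}{|k'-k|}.
\end{equation}
In the first case, apply \eqref{comp} to the sets $\{x\},\{k'\}$ and the functions
$(y-k)^+,(y-k')^+$. This gives
$c(x,k')\,\E_\pi[(Y-k)^+|X=k']\le c(x,k)\,c(k')$, and the conditional expectation
is at least $k'-k$. The second case is the mirror image.

\medskip\noindent\emph{Choice of the strikes.}
Let $\lambda=1+\sqrt2$. Go through the atoms $x$ in order of increasing $c(x)$,
breaking ties arbitrarily. Select $x$ if $|x-k|>\lambda c(x)$ for all previously
selected $k$. The set $\Gamma$ of selected atoms is non-empty and has two
properties:
\begin{enumerate}
\item[(a)] $|k-k'|>\lambda\max\{c(k),c(k')\}$ for distinct $k,k'\in\Gamma$;
\item[(b)] for each atom $x\notin\Gamma$ there is $k\in\Gamma$ with $c(k)\le c(x)$
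and $|x-k|\le\lambda c(x)$.
\end{enumerate}

\medskip\noindent\emph{The hedge.}
If $x$ lies between consecutive points $k_-<k_+$ of $\Gamma$, put
\[
 \theta=\frac{k_+-x}{k_+-k_-},\qquad g(x)=\theta\,(x-k_-).
\]
Otherwise put $g(x)=\mathrm{dist}(x,\Gamma)$. The functions
$b_k(x,y)=|y-k|-|x-k|-\sgn(x-k)(y-x)$ are non-negative. There is a bounded
function $\Delta$ such that, for all $x,y$,
\begin{equation}\label{hedge}
 |y-x|\le 2g(x)+\sum_{k\in\Gamma}b_k(x,y)+\Delta(x)(y-x).
\end{equation}
Between consecutive points of $\Gamma$ this follows from
$|y-x|\le\theta|y-k_-|+(1-\theta)|y-k_+|$. Otherwise it follows from the triangle
inequality with the nearest point of $\Gamma$.

The right side of \eqref{hedge} is a semi-static portfolio in the sense of
\cite{BHP13}. It has the same expectation under all $\Q\in\M(\mu,\nu)$. Computing
this expectation under $\pi$, we obtain
\[
 \E_\Q|Y-X|\le2\int H\,d\mu,\qquad\text{where }
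 H(x)=g(x)+\sum_{k\in\Gamma}c(x,k).
\]
It therefore suffices to show that $H(x)\le(1+2\sqrt2)\,c(x)$ for every atom $x$.

\medskip\noindent\emph{The cost of the hedge.}
By (a) and \eqref{decay}, $c(x,k)$ shrinks by a factor of at least $\lambda$ at
each step as $k$ moves through $\Gamma$ away from $x$. If $x\in\Gamma$, this gives
$H(x)\le(1+\frac2{\lambda-1})\,c(x)=(1+\sqrt2)\,c(x)$.

Let $x\notin\Gamma$. By symmetry we may assume that the point $k$ in (b) lies to
the left of $x$. Let $k_-$ be the largest point of $\Gamma$ below $x$. If
$k_-\ne k$, then (a) gives $\lambda c(k_-)<k_--k<\lambda c(x)$. So in all cases
\[
 c(k_-)\le c(x),\qquad\delta:=\frac{x-k_-}{c(x)}\in(0,\lambda].
\]
Let $k_+$ be the smallest point of $\Gamma$ above $x$. If there is none, put
$\theta=1$ and omit the terms involving $k_+$. Then $g(x)=\delta\theta\,c(x)$. By
\eqref{decay} with $k=x$, and by (a),
\[
 \frac{c(x,k_-)}{c(x)}\le\frac{c(k_-)}{x-k_-}\le\frac1\delta,\qquad
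 \frac{c(x,k_+)}{c(x)}\le\frac{c(k_+)}{k_+-x}\le\frac1{\lambda\theta}.
\]
Both ratios are also at most $1$. Summing the two geometric series gives
\[
 \frac{H(x)}{c(x)}\le\delta\theta+\frac\lambda{\lambda-1}
 \Big(\min\Big\{1,\frac1\delta\Big\}+\min\Big\{1,\frac1{\lambda\theta}\Big\}\Big).
\]
The right side increases in $\delta$ for $\delta\le1$, and in $\theta$ for
$\theta\le1/\lambda$. On $[1,\lambda]\times[1/\lambda,1]$ it is convex in each
variable separately, so its maximum is attained at a corner. Its value is
$1+2\sqrt2$ at $(1,1/\lambda)$ and $(\lambda,1)$, and $2+\sqrt2$ at the other two
corners. This proves \eqref{main} for finitely supported $\mu$.

\medskip\noindent\emph{General marginals.}
Under each $\Q\in\M(\mu,\nu)$, the law of $(X^m,Y)$ belongs to $\M(\mu^m,\nu)$.
Under $\pi$ this law is $\TPtwo$. Hence
$\E_\Q|Y-X^m|\le(1+2\sqrt2)\,\E_\pi|Y-X^m|$, and \eqref{main} follows as
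$m\to\infty$.

For marginals on $(0,\infty)$ with mean $s_0$, we use the change of num\'eraire of
\cite{CLM17}. Given $\Q\in\M(\mu,\nu)$, let $\hat\Q$ be the law of $(1/X,1/Y)$
under $(Y/s_0)\,d\Q$. This is a martingale coupling whose marginals depend only on
$\mu$ and $\nu$, and $s_0\,\E_{\hat\Q}|S_2-S_1|=\E_\Q|S_2/S_1-1|$. Applying
\eqref{comp} to functions of the form $y\1_B(y)$ shows that $\hat\pi$ is $\TPtwo$.
So the claim for $|S_2/S_1-1|$ follows from \eqref{main}.\qed

\subsection{The best constant exceeds two}
Fix an integer $N\ge2$ and a number $\Lambda>1$. Let $x_0=0$ and
$x_{\pm j}=\pm\Lambda^{j-1}$ for $1\le j\le N+1$. Let $W$ be the transition matrix
of the nearest-neighbour martingale walk on these points, absorbed at the two
ends. For $|j|\le N$, let $p_j$ and $q_j$ be its probabilities of stepping up and
down, and put $\gamma_j=p_j(x_{j+1}-x_j)=q_j(x_j-x_{j-1})$. Define
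\[
 U_0=1,\qquad U_{\pm j}=\frac{N+1-j}N\quad(1\le j\le N+1).
\]
Let $\mu$ have masses $\mu_j=U_j/\gamma_j$ at the points $x_j$ with $|j|\le N$, and
let $\nu=\mu W$. We do not normalise, since this would not affect ratios of
prices. One step of the walk is a martingale coupling of $\mu$ and $\nu$ with
straddle price $2\sum_jU_j$.

For a second coupling, run the walk from $\mu$. On each visit to $x_j$, continue
with probability
\[
 \kappa_j=\frac{\mu_j}{\mu_j+\nu_j}=\frac{U_j}{U_j+q_jU_{j-1}+p_jU_{j+1}},
\]
and stop otherwise. At the two ends put $\kappa_j=0$, and let
$D=\mathrm{diag}(\kappa_j)$. The vector $M$ of expected numbers of visits is the
unique solution of $M=\mu+MDW$, namely $M=\mu+\nu$. So the stopped walk has law
$M(I-D)=\nu$. We obtain $\pi\in\M(\mu,\nu)$ with kernel $(I-DW)^{-1}(I-D)$.

The matrix $I-DW$ is tridiagonal and strictly diagonally dominant, with
non-positive off-diagonal entries. Gaussian elimination writes it as a product of
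two bidiagonal matrices with positive diagonals and non-positive off-diagonal
entries. The inverses of such matrices are products of staircases, as in the proof
of Proposition~\ref{exist}. Thus $\pi$ is TP, and $\pi\in\LV(\mu,\nu)$ by
Theorem~\ref{T1}.

Let $v_j$ be the expected number of visits to $x_j$ when starting there. The
expected distance of the walk from $x_j$ grows only through departures from $x_j$,
and by $2\gamma_j$ for each departure. So the straddle price under $\pi$ is
$2\sum_jU_j\kappa_jv_j$.

Now let $\Lambda\to\infty$. In the limit, the walk steps from each $x_j$ with
$0<|j|\le N$ towards $0$, and from $0$ it steps to either side with probability
$1/2$. Therefore
\[
 \kappa_0=\kappa_{\pm1}=\tfrac12,\qquad v_0=\tfrac43,\qquad v_{\pm1}=\tfrac76,
\]
since the return probabilities are $1/4$ and $1/7$. For $2\le j\le N$ we get
$\kappa_{\pm j}=U_j/(U_j+U_{j-1})$ and $v_{\pm j}=1$. Consequently
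\[
 \lim_{\Lambda\to\infty}\sum_jU_j(1-2\kappa_jv_j)
 =-\frac23+\frac2N\sum_{i=1}^{N-1}\frac i{2i+1},
\]
and this tends to $1/3$ as $N\to\infty$. For large $N$, and then large $\Lambda$,
the first coupling prices the straddle at more than twice its price under $\pi$.
This completes the proof of Theorem~\ref{T3}.\qed

\subsection{An explicit lower bound}
For every martingale coupling,
\[
 \E|Y-X|=2\,\E[(Y-X)^+]=2\int\P(X\le k<Y)\,dk .
\]
The integrand can be minimised exactly over local volatility models. Suppose that
$C_\mu(k)<C_\nu(k)$ and that $k$ is an atom of neither marginal. Then $\nu$
charges both sides of $k$. So $\{T_k\ge C_\mu\}$ is a compact interval
$[\alpha_-,\alpha_+]$ that contains $k$ in its interior. Put
\[
 a(k)=\int_{(\alpha_-,k]}\frac{x-\alpha_-}{\alpha_+-\alpha_-}\,d\mu(x).
\]
For all other $k$ put $a(k)=0$.

\begin{prop}\label{crossing}
For $k$ as above, $\min_{\pi\in\LV(\mu,\nu)}\pi(X\le k<Y)=a(k)$. Consequently
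$\E_\pi|Y-X|\ge2\int a(k)\,dk$ for every $\pi\in\LV(\mu,\nu)$.
\end{prop}
\begin{proof}
Let $p=\pi(X\le k<Y)$ and $e=F_\mu(k)-F_\nu(k)$, so that $\pi(Y\le k<X)=p-e$. Use
\eqref{identity} with $z=k$, and then Lemma~\ref{bary} and its mirror image with
$x=k$. This gives
\begin{align*}
 C_\nu(k)-C_\mu(k)&=\E_\pi[Y-k;\,X\le k<Y]+\E_\pi[k-Y;\,Y\le k<X]\\
 &\le(\alpha_+-k)\,p+(k-\alpha_-)(p-e).
\end{align*}
The equation $T_k(\alpha_-)=C_\mu(\alpha_-)$ can be written as
\[
 C_\nu(k)-C_\mu(k)+(k-\alpha_-)\,e=\int_{(\alpha_-,k]}(x-\alpha_-)\,d\mu(x).
\]
Hence $p\ge a(k)$.

For equality, take any call surface from $\mu$ to $\nu$ that passes through the
law $\rho$ with $C_\rho=\max\{C_\mu,T_k\}$. A martingale cannot pass strictly
across a strike at which its initial and final call prices agree
\cite[Lemma 4.2]{BHP13}. We have $C_\mu=C_\rho$ at $\alpha_\pm$, and
$\rho(\alpha_-,\alpha_+)=0$. So on the way from $\mu$ to $\rho$, the mass in
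$(\alpha_-,\alpha_+)$ goes to the two endpoints, and no other mass crosses $k$.
The mass that crosses $k$ upwards is therefore $a(k)$. Since $C_\rho(k)=C_\nu(k)$
and $\nu(\{k\})=0$, no mass crosses $k$ on the way from $\rho$ to $\nu$.
\end{proof}

\subsection{Gaussian marginals}\label{gauss}
Let $\mu=N(0,1)$ and $\nu=N(0,1+h)$, and let $h\to0$. Every martingale coupling
prices the straddle at no more than $\sqrt h$, by the Cauchy--Schwarz inequality.

The model-independent lower bound is much smaller. The measures $(\mu-\nu)^+$ and
$(\nu-\mu)^+$ are in convex order. So we can leave $\mu\wedge\nu$ in place and
couple the remainders by a martingale. This gives a price of at most
$\int|x|\,d|\mu-\nu|=O(h)$.

Let $\varphi$ be the standard normal density. For fixed $k$ and $\xi$, a Taylor
expansion gives
\[
 (T_k-C_\mu)(k+\xi\sqrt h)=\tfrac h2\,\varphi(k)(1-\xi^2)+o(h).
\]
Hence $\alpha_\pm=k\pm\sqrt h\,(1+o(1))$ and
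$a(k)=\frac14\varphi(k)\sqrt h\,(1+o(1))$. By Proposition~\ref{crossing} and
Fatou's lemma, all local volatility prices lie in
\[
 \big[(\tfrac12-o(1))\sqrt h,\ \sqrt h\,\big].
\]
The model-independent interval, in contrast, extends down to $O(h)$.

\section*{Summary}
Local volatility models calibrated to finitely many smiles form a compact subset
of the martingale transport plans, described by the Markov property and total
positivity. Within this subset, two sweeps take over the role of the curtain
couplings and give the sharp bounds for Spence--Mirrlees payoffs. The
forward-start straddle cannot be priced below a fixed fraction of its
model-independent upper bound. The best such fraction is at least
$1/(1+2\sqrt2)$ and less than $1/2$.

\end{document}
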